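\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem*{notation}{Notation}

\begin{document}
\title[Markovian equilibria with controlled jumps]{Symmetric Markovian $\varepsilon$-Nash equilibria with controlled jumps:\\ mean-field convergence for $d\le3$ and its failure for $d\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

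\begin{abstract}
We study symmetric $n$-player games in $\R^d$ with mean-field interaction, additive Brownian noise, bounded coefficients and a compact action set, in which the players control the size of their jumps. All players use the same feedback, which may be any measurable function of time, the player's own state and the current empirical distribution. For $d\le3$ we prove that every limit point of such $\varepsilon_n$-Nash equilibria, with $\varepsilon_n\to0$, is a weak solution of the mean-field game. No monotonicity, convexity or smallness is assumed. For every $d\ge5$ we give a counterexample, in a game whose mean-field solution is unique. The case $d=4$ is left open.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the large population limit of stochastic differential games with controlled jumps. We ask whether their feedback equilibria must converge to solutions of the mean-field game. The answer turns out to depend on the dimension of the state space.

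Mean-field games (MFGs) were introduced in \cite{LL,HMC} as a model for equilibria of large symmetric games. To justify the model one has to show that its solutions give approximate Nash equilibria, and conversely that Nash equilibria converge to its solutions. For controlled jumps, Benazzoli, Campi and Di Persio proved existence of MFG solutions in \cite{BCD2} and, for Lipschitz Markovian solutions, the first implication in \cite{BCD1}. Here we address the converse.\medskip

The state of player $i=1,\dots,n$ takes values in $\R^d$ and follows
\begin{equation}\label{eq:X}
dX^i_t=b(t,X^i_t,\mu^n_t,\gamma^i_t)\,dt+dW^i_t+\beta(\mu^n_{t-},\gamma^i_t)\,d\widetilde N^i_t,\qquad X^i_0=\xi^i,
\end{equation}
where $\gamma^i$ is the control, $\mu^n_t$ is the empirical distribution of the states, and $\widetilde N^i$ is a compensated Poisson process. The player minimizes
\begin{equation}\label{eq:J}
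J^{i,n}=\E\Big[\int_0^Tf(t,X^i_t,\mu^n_t,\gamma^i_t)\,dt+g(X^i_T,\mu^n_T)\Big].
\end{equation}
This is the model of \cite{BCD1}, with additive Brownian noise and with a control also allowed in the drift. We consider equilibria of the form $\gamma^i_t=\gamma^n(t,X^i_{t-},\mu^n_{t-})$, where $\gamma^n$ is only measurable.

When only the drift is controlled, Lacker \cite{La} proved convergence to weak MFG solutions in every dimension. His proof rests on Girsanov's theorem: a deviation changes the law of the paths in an absolutely continuous way, so that a typical player cannot provoke a reaction of the population. A change in the size of a jump is a singular change of law, and this argument is not available.

Our main contribution consists of two results, under Assumption \ref{ass} below.
\begin{itemize}
\item If $d\le3$, every limit point of symmetric Markovian $\varepsilon_n$-Nash equilibria, $\varepsilon_n\to0$, is a weak MFG solution (Theorem \ref{thm:main}). The substitute for Girsanov's theorem is that the law of the $n$ states \emph{at a fixed time}, under a deviation with finitely many actions, is contiguous to the equilibrium law (Proposition \ref{prop:contig}).
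\item If $d\ge5$, the convergence statement is false, even for a game in which a player's cost is a quadratic function of his own action plus a smooth function of $\mu^n_T$ (Theorem \ref{thm:counter}). The players use vanishingly small jumps to keep a record of the past in their present positions, and so detect deviations.
\end{itemize}

The threshold has the following heuristic explanation. A jump occurs about once in every time interval of length $1/n$, and it can store $O(\log n)$ bits until the next one. With this much information the population can locate a typical player only to precision $(\log n)^{-1/2}$. Since players are anonymous, a jump between two balls of that radius looks like a small collective displacement of all the others. For $d\ge3$, the Brownian noise produces such a displacement in time $1/n$ with probability about $\exp(-(\log n)^{(d-2)/2})$. There are about $n$ time intervals, so an event can serve as evidence of a deviation only if its probability is at most of order $1/n$. The two orders match at $d=4$. We prove nothing in that dimension, nor for non-symmetric or path-dependent equilibria.

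We end with a short account of related work. Convergence of closed-loop equilibria was obtained through the master equation in \cite{CDLL}, and by compactness in \cite{La}. The latter approach was extended to common noise in \cite{LF} and to interaction through controls in \cite{Dj}. In all these papers the control acts on the drift. In finite state games such as \cite{CP} it acts on jump rates. For jump-diffusions, \cite{BCD2} treats an explicit interbank example and \cite{LZ} solves a master equation in short time. We know of no general convergence theorem for feedback equilibria with controlled jump sizes. Failures of convergence due to trigger strategies are known in discrete time \cite{DGG} and for ergodic costs \cite{CR}.

Several ideas in the proofs are borrowed. The principle that few players can be influential is from \cite{AS,La}. We treat the square root of an exchangeable density as a bosonic wave function, as in \cite{Ro}, and use the coherent state form of the quantum de Finetti theorem \cite{AN,LNR}. The collective displacement is modelled on the backflow of Feynman and Cohen \cite{FC}. Lemma \ref{lem:phase} contains a rough form of the Jacobian estimate of Jerrard and Soner \cite{JS}.\medskip

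Section \ref{sec:game} introduces the games and the assumptions, and proves a-priori estimates. Section \ref{sec:main} contains the convergence theorem, and Section \ref{sec:counter} the counterexample.

\section{A symmetric $n$-player game with controlled jumps}\label{sec:game}

\subsection{The $n$-player game $G_n$}
We work on a filtered probability space with independent $d$-dimensional Brownian motions $W^i$, Poisson processes $N^i$ of intensity $\lambda(t)$, and initial states $\xi^i$ of law $\chi$. The space $\cP^2=\cP^2(\R^d)$ carries the quadratic Wasserstein distance $d_W$. The empirical measure of $\bx=(x_1,\dots,x_n)\in(\R^d)^n$ is denoted by $\mu^{\bx}$. Distances in $(\R^d)^n$ are Euclidean, without normalization.

A \emph{symmetric feedback} is a Borel map $\gamma^n\colon[0,T]\times\R^d\times\cP^2\to A$. When all players use it, \eqref{eq:X} has a unique strong solution $X=(X^1,\dots,X^n)$, by Veretennikov's theorem \cite{Ve} applied between the jumps. The process $X$ is Markov and exchangeable, and $\E_{t,\bx}$ denotes expectation given $X_t=\bx$.

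A \emph{deviation} is a solution $\widetilde X$ of \eqref{eq:X}, on any space as above, in which player 1 uses a predictable $A$-valued process $\eta$ and the others use the feedback $\gamma^n$. Its empirical flow is $\widetilde\mu^n$ and its cost to player 1 is $J^{1,n}(\eta,\gamma^n_{-1})$. By symmetry, deviations of other players need not be considered.

\begin{definition}
A symmetric feedback $\gamma^n$ is an \emph{$\varepsilon$-Nash equilibrium} of $G_n$ if $J^{1,n}(\eta,\gamma^n_{-1})\ge J^{1,n}(\gamma^n)-\varepsilon$ for every deviation.
\end{definition}

\subsection{The mean-field game $G_\infty$ and the assumptions}
\begin{assump}\label{ass}
\begin{enumerate}
\item $A$ is a compact subset of a Euclidean space, $\lambda\ge0$ is bounded and measurable, and $\chi$ has a finite moment of some order $q>2$.
\item $b$ and $\beta$ are bounded and continuous. Uniformly in the other variables, $b$ is Lipschitz in $x$ and $\beta$ is Lipschitz in $\mu$.
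\item $f$ and $g$ are continuous and bounded in absolute value by $C(1+|x|+d_W(\mu,\delta_0))$.
\end{enumerate}
\end{assump}

With $b=b(t,x,\nu,a)$ and $\beta=\beta(\nu,a)$, put
\[
\mathcal L^{a,\nu}_t\varphi(x)=\tfrac12\Delta\varphi(x)+b\cdot\nabla\varphi(x)+\lambda(t)\big[\varphi(x+\beta)-\varphi(x)-\beta\cdot\nabla\varphi(x)\big].
\]
As in \cite{La}, the limiting flow may be random and the limiting control may be relaxed.

\begin{definition}\label{def:weak}
A random element $\mu$ of $C([0,T];\cP^2)$ is a \emph{weak solution} of $G_\infty$ if there is a measurable probability kernel $\kappa_t(x,da)$ on $A$, which may also depend on $(\mu_s)_{s\le t}$, with the following properties.
\begin{enumerate}
\item Almost surely, for all $t$ and all $\varphi\in C_c^\infty(\R^d)$,
\[
\int\varphi\,d\mu_t=\int\varphi\,d\chi+\int_0^t\!\!\iint\mathcal L^{a,\mu_s}_s\varphi(x)\,\kappa_s(x,da)\mu_s(dx)\,ds .
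\]
\item Let $(\xi,W,N)$ be independent of $\mu$, let $\eta$ be $A$-valued and predictable for the filtration of $(\xi,W,N,\mu)$, and let $Y$ solve \eqref{eq:X} with $(\mu,\eta)$ in place of $(\mu^n,\gamma^i)$. Then
\begin{multline*}
\E\Big[\int_0^T\!\!\iint f(t,x,\mu_t,a)\,\kappa_t(x,da)\mu_t(dx)\,dt+\int g(x,\mu_T)\,\mu_T(dx)\Big]\\
\le\E\Big[\int_0^Tf(t,Y_t,\mu_t,\eta_t)\,dt+g(Y_T,\mu_T)\Big].
\end{multline*}
\end{enumerate}
\end{definition}

The first property is the mean-field condition in Fokker--Planck form. The second is optimality.

\subsection{A-priori estimates for the state process in $G_n$}
From here to the end of Section \ref{sec:main}, Assumption \ref{ass} holds, $d\le3$, and $(\gamma^n)$ is any sequence of symmetric feedbacks. Constants $C,c>0$ do not depend on $n$. All asymptotic statements also hold along subsequences.

\begin{notation}
Let $p_s$ be the centred Gaussian density on $\R^d$ with covariance $s\,\mathrm{Id}$. Let $Z$ be an independent standard Gaussian vector in $(\R^d)^n$, and $H_sG(\bx)=\E G(\bx+\sqrt sZ)$. A random vector with density $\psi^2$, $\psi\ge0$, has Fisher information $I=4\int|\nabla\psi|^2$. We set
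\begin{gather*}
h=\frac1{n\log\log n},\qquad r_n=\frac{(\log n)^{3/8}}{\sqrt n},\qquad \ell=n^{-1/200},\\
m_{\bx}=\mu^{\bx}*p_{\ell^2},\qquad \osc G(\bx)=\sup_{|\bx'-\bx|\le2r_n}|G(\bx')-G(\bx)|.
\end{gather*}
\end{notation}

In a time interval of length $s\le1/n$, the total number of jumps is Poisson with mean at most $Cns$. The drift of $X$ has squared norm at most $Cn$. Girsanov's theorem, with the Pinsker and Cauchy--Schwarz inequalities, therefore gives for Borel $0\le G\le1$
\begin{equation}\label{eq:gauss}
|\E_{t,\bx}G(X_{t+s})-H_sG(\bx)|\le C\sqrt{ns},\qquad H_sG(\bx)\le C\big(\E_{t,\bx}G(X_{t+s})\big)^{1/2}.
\end{equation}
The first bound also holds for a deviation, conditionally on the past.

\begin{lemma}\label{lem:fisher}
$\int_0^{T-h}I(X_t+\sqrt hZ)\,dt\le Cn\log n$.
\end{lemma}
\begin{proof}
Let $\Ent$ be the differential entropy and $S_t(s)=\Ent(X_t+\sqrt sZ)$. Put $Z'=\sqrt{h/2}\,Z$, $U=X_t+W_{t+h}-W_t$, $R=X_{t+h}-U$ and $V=X_{t+h}+Z'$. The chain rule, used in both orders, gives
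\[
\Ent U+\Ent Z'\le\Ent(U,V)\le\Ent V+\Ent(R+Z').
\]
If $N^j$ has $\nu_j$ jumps in $(t,t+h]$, then $|R^j|\le C(h+\nu_j)$. The Shannon entropy of $\nu_j$ is at most $Ch\log n$. We use subadditivity over $j$, condition on $\nu_j$, and use that Gaussians maximize entropy for a given second moment. This yields
\[
S_t(h)-S_{t+h}(h/2)\le\sum_j\Big(Ch\log n+\frac d2\,\E\log\big(1+C(h+\nu_j)^2/h\big)\Big)\le Cnh\log n .
\]
De Bruijn's identity and the decrease of $I$ along the heat flow give $S_t(h)-S_t(h/2)\ge\frac h4I(X_t+\sqrt hZ)$. Hence
\[
\tfrac h4I(X_t+\sqrt hZ)\le S_{t+h}(h/2)-S_t(h/2)+Cnh\log n.
\]
Integrate in $t$. The entropy terms telescope, and $-Cn\log n\le S_t(h/2)\le Cn$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $\delta>0$ and $t_n\in[\delta,T]$. Then the vectors $X=X_{t_n}$ satisfy:
\begin{enumerate}
\item[(H1)] for each $R$ there is $c>0$ such that $P(\min_{|z|\le R}m_X(z)\ge c)\to1$;
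\item[(H2)] the random variables $|X^1|+m_X(X^1)$ are tight.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t=t_n$, $\vartheta(s)=\frac12\sqrt{(t-s)/T}$ and $\tau_\pm(s)=\ell^2+\int_s^t(1\mp\vartheta)$. For any vector $b'$ with $|b'|\le C$,
\[
\pm\big(\partial_s+\tfrac12\Delta+b'\cdot\nabla\big)p_{\tau_\pm}
\ge\Big(\frac{\vartheta|x|^2}{2\tau_\pm^2}-\frac{\vartheta d}{2\tau_\pm}-\frac{C|x|}{\tau_\pm}\Big)p_{\tau_\pm}
\ge-\frac{C'}{\sqrt{t-s}}\,p_{\tau_\pm}.
\]
Condition on the Poisson processes, and let $\mathcal I$ be the set of players with no jump in $(s_0,t]$. For $j\in\mathcal I$, the process $e^{\mp2C'\sqrt{t-s}}p_{\tau_\pm(s)}(X^j_s-z)$ is a submartingale on $[s_0,t]$ for the upper sign, and a supermartingale for the lower sign. After summing over $j$ and dividing by $n$, the martingale parts have variance at most $C\ell^{-8}/n$. Apply Chebyshev's inequality on a grid of mesh $\ell^5$, and use $|\nabla p_{\ell^2}|\le C\ell^{-4}$. In probability and locally uniformly in $z$, we obtain
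\[
\frac cn\sum_{j\in\mathcal I}p_{\tau_+(s_0)}(X^j_{s_0}-z)-o(1)\le\frac1n\sum_{j\in\mathcal I}p_{\ell^2}(X^j_t-z)\le C(t-s_0)^{-d/2}+o(1).
\]
With $s_0=0$, the lower bound and the law of large numbers give (H1).

Now take $s_0=t-\epsilon$. Since $p_{\ell^2}$ is even, the upper bound shows that $\frac1n\sum_{j\in\mathcal I,\,|X^j|\le R}m_X(X^j)\le C\epsilon^{-d/2}$ with probability tending to one. By exchangeability,
\[
\limsup_nP(m_X(X^1)>K)\le C\epsilon^{-d/2}/K+C\epsilon+C/R^2.
\]
As $\E|X^1|^2\le C$, this gives (H2).
\end{proof}

\begin{lemma}\label{lem:osc}
Fix $t\in(0,T]$ and Borel functions $\Phi_n\colon(\R^d)^n\to[0,1]$, and let
\begin{equation}\label{eq:w}
w_s(\bx)=\E_{s,\bx}\Phi_n(X_t),\qquad s\le t.
\end{equation}
Then $\int_0^t\E[\osc w_s(X_s)]\,ds\to0$.
\end{lemma}
\begin{proof}
Fix $s\le t-h$ and $\bx$, and put $G=|w_{s+h}-w_s(\bx)|$. If $|\bx'-\bx|\le2r_n$, the Cauchy--Schwarz inequality gives $H_hG(\bx')\le e^{2r_n^2/h}(H_hG(\bx))^{1/2}$. Here $e^{2r_n^2/h}=n^{o(1)}$. By \eqref{eq:gauss},
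\[
\osc w_s(\bx)\le C\sqrt{nh}+n^{o(1)}\big(\E_{s,\bx}|w_{s+h}(X_{s+h})-w_s(\bx)|^2\big)^{1/8}.
\]
Since $w_s(X_s)$ is a martingale in $[0,1]$, we have $\int_0^{t-h}\E|w_{s+h}(X_{s+h})-w_s(X_s)|^2ds\le h$. The claim follows.
\end{proof}

\section{Convergence of Markovian $\varepsilon$-Nash equilibria for $d\le3$}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $d\le3$. For each $n$, let the symmetric feedback $\gamma^n$ be an $\varepsilon_n$-Nash equilibrium of $G_n$, where $\varepsilon_n\to0$. Then the flows $\mu^n$ are tight in $D([0,T];\cP^2)$, and every limit in distribution is a weak solution of $G_\infty$.
\end{theorem}

The main step involves no dynamics. It says that moving one particle of an exchangeable system has the same effect as moving the others by a total distance $r_n$.

\begin{proposition}\label{prop:static}
For each $n$, let $X$ be an exchangeable random vector in $(\R^d)^n$, $d\le3$. Assume (H1), (H2) and $I(X)\le C_0n\log n$. Let $\zeta\colon(\R^d)^n\to\R^d$ be symmetric, bounded by $C_0$ and $C_0n^{-1/2}$-Lipschitz, and put $X^+=(X^1+\zeta(X),X^2,\dots,X^n)$. Then, for any Borel sets $D_n$,
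\[
P(\dist(X,D_n)\le r_n)\to0\quad\Longrightarrow\quad P(X^+\in D_n)\to0 .
\]
\end{proposition}

We first construct the flux along which the other particles will move. Fix $R$. Let $B$ and $O$ be the centred balls of radii $R+1$ and $R+C_0+3$. Let $Q'$ be a centred cube containing the $1$-neighbourhood of $O$, and let $Q=2Q'$. Let $\rho$ be a smooth probability density supported in the unit ball, and $\rho_s=s^{-d}\rho(\cdot/s)$. Put
\[
\sigma_0=(\log n)^{-2/3},\qquad\sigma_1=1/\log\log n .
\]
Given $\theta\in\R^d$ with $|\theta|\le C_0$ and $x\in B$, we always write $y=x+\theta$. Define
\[
F_x(z)=F^0(z-x)-F^0(z-y)+\theta\int_0^1\rho_{\sigma_1}(z-x-s\theta)\,ds,\qquad F^0(z)=\int_{\sigma_0}^{\sigma_1}\frac zs\,\rho_s(z)\,ds .
\]
For a smooth vector field $j$, the number $\int F_x\cdot j$ is the average, over $z$ with density $\rho$, of the line integral of $j$ along the polygonal path
\begin{equation}\label{eq:path}
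x+\sigma_0z\ \to\ x+\sigma_1z\ \to\ y+\sigma_1z\ \to\ y+\sigma_0z .
\end{equation}
The field $F_x$ has compact support in $O$, and its $C^2$ norm is bounded by a power of $\log n$. Let $F^*_x(z)=\sup_{|z'-z|\le\sigma_0}|F_x(z')|$. Minkowski's inequality gives
\begin{equation}\label{eq:cost}
\|F_x^*\|_{L^2}\le C\int_{\sigma_0}^1s^{-d/2}ds+C\sigma_1^{-d}\le C(\log n)^{1/3}.
\end{equation}
This is the essential use of $d\le3$.

For a complex function $u$, write $j(u)=\im(\bar u\nabla u)$. The next lemma recovers the phase difference of $u$ between $x$ and $y$ from this current, although $u$ may have zeros.

\begin{lemma}\label{lem:phase}
Fix $c,K>0$. Let $m\ge c$ on $Q'$, and let $u\in H^1(Q';\mathbb C)$ satisfy $\int_{Q'}|\nabla u|^2\le K\log n$ and $\int_{Q'}(|u|-\sqrt m)^2\le\ell$. Put $\Theta_x(u)=\int F_x\cdot j(u)/m$. Then, uniformly in $u$, $m$ and $\theta$,
\begin{equation}\label{eq:phase}
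\int_B\Big|\frac{u(x)}{\sqrt{m(x)}}-e^{-i\Theta_x(u)}\frac{u(y)}{\sqrt{m(y)}}\Big|^2dx\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega=u/\max(|u|,\sqrt c/2)$. Then $|\omega|\le1$, $|\nabla\omega|\le C|\nabla u|$, and $\{|\omega|<1\}$ has measure at most $C\ell$. Considering this set and its complement separately, we find
\begin{equation}\label{eq:omega}
|\omega-u/\sqrt m|\le C\big||u|-\sqrt m\big|,\qquad|j(\omega)-j(u)/m|\le C|\nabla u|\,\big||u|-\sqrt m\big| .
\end{equation}

From now on, sets and norms are taken in $O$. Let $M$ be the maximal function of $1_{Q'}|\nabla\omega|$, so that $|\omega-\omega*\rho_s|\le CsM$ a.e. The set $E_s=\{|\omega*\rho_s|\le1/2\}$ is then contained in $\{|\omega|<1\}\cup\{M\ge1/(2Cs)\}$. Summing over dyadic $s\in[\ell^{1/2},\ell^{1/4}]$ gives
\[
\sum_ss^{-2}|E_s|\le C+C\|M\|_{L^2}^2\le C\log n.
\]
The number of terms is of order $\log n$, so we can fix one $s$ with $|E_s|\le Cs^2$.

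Let $\pi$ be a smooth map of $\mathbb C$ into the closed unit disc, equal to $z/|z|$ for $|z|\ge1/2$. Put $\tilde\omega=\pi(\omega*\rho_s)$ and $\tilde\jmath=j(\tilde\omega)$. Then
\[
|\nabla\tilde\omega|\le C/s,\qquad\|\nabla\tilde\omega\|_{L^2}\le C\sqrt{\log n},\qquad\|\tilde\omega-\omega\|_{L^2}\le C\ell^{1/4}\sqrt{\log n}.
\]
We also have
\[
\tilde\jmath-j(\omega)=\im\big(\overline{(\tilde\omega-\omega)}\,\nabla(\tilde\omega+\omega)\big)-\nabla\im(\overline{\tilde\omega}\,\omega),\qquad|\im(\overline{\tilde\omega}\,\omega)|\le|\tilde\omega-\omega|.
\]
Integrating by parts and using \eqref{eq:omega}, we get $\Theta_x(u)-\int F_x\cdot\tilde\jmath\to0$ uniformly in $x$. It thus suffices to prove \eqref{eq:phase} with $\tilde\omega$ in place of $u/\sqrt m$ and $\int F_x\cdot\tilde\jmath$ in place of $\Theta_x(u)$. The integrand is then bounded, so an $L^1$ estimate is enough.

Off $E_s$ we have $|\tilde\omega|=1$, hence $\nabla\tilde\omega=i\tilde\jmath\,\tilde\omega$ and the exterior derivative $d\tilde\jmath$ vanishes. Everywhere, $|d\tilde\jmath|\le C|\nabla\tilde\omega|^2$. Therefore
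\[
\|\nabla\tilde\omega-i\tilde\jmath\,\tilde\omega\|_{L^1}\le Cs,\qquad\|d\tilde\jmath\|_{L^1}\le C .
\]
Let $\Theta'_x$ be the line integral of $\tilde\jmath$ along $[x,y]$. Integrating the first bound along segments gives $\int_B|\tilde\omega(x)-e^{-i\Theta'_x}\tilde\omega(y)|\,dx\le Cs$. The path \eqref{eq:path}, two segments of length at most $\sigma_0$, and $[x,y]$ together bound a parallelogram of width at most $\sigma_1$. By Stokes' theorem and Fubini's theorem,
\[
\int_B\Big|\Theta'_x-\int F_x\cdot\tilde\jmath\Big|\,dx\le C\sigma_1\|d\tilde\jmath\|_{L^1}+C\sigma_0\|\tilde\jmath\|_{L^1}\le C\sigma_1+C\sigma_0\sqrt{\log n}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:static}]
Suppose that the conclusion fails. By (H2), there are $R,\delta>0$ such that, along a subsequence, the event
\[
E=\{X^+\in D_n,\ |X^1|\le R,\ m_X(X^1)\le R\}
\]
has probability at least $2\delta$.

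\emph{Step 1: reduction to a deterministic density and shift.}
Let $Y$ list the coordinates of $\zeta(X)$ and the values of $m_X$ on a grid of mesh $\ell^{10}$ in $Q$, each perturbed by an independent centred Gaussian of standard deviation $\ell^6$. There are at most $C\ell^{-30}$ entries, and each unperturbed entry is a symmetric $C\ell^{-4}n^{-1/2}$-Lipschitz function of $X$. The law of $X$ given $Y$ is exchangeable. Its score is the score of $X$ plus the gradient of the log-likelihood, which is centred given $X$. So its mean Fisher information is at most $I(X)+C\ell^{-50}/n$.

Let $\hat X$ be a conditionally independent copy of $X$ given $Y$, and put $m=m_{\hat X}$ and $\theta=\zeta(\hat X)$. Since $(\hat X,Y)$ has the law of $(X,Y)$, the quantity $\sup_Q|m_X-m|+|\zeta(X)-\theta|$ has second moment at most $C\ell^{12}\log n$. By Markov's inequality and (H1), we can fix a value of $(Y,\hat X)$ for each $n$ and pass to the conditional law of $X$ so that $P(E)\ge\delta$, $P(\dist(X,D_n)\le r_n)\to0$, and
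\begin{equation}\label{eq:cond}
m\ge c\ \text{ on }Q,\qquad\E\Big[\sup_Q|m_X-m|^2+|\zeta(X)-\theta|^2\Big]\le\ell^{11},\qquad\|\nabla_1\psi\|^2\le C\log n .
\end{equation}
Here $\psi^2$ is the new density of $X$, and $\|\cdot\|$ is the $L^2$ norm. Now $m$ and $\theta$ are deterministic.

Let $\zeta'$ be the projection of $\zeta-\theta$ onto the centred ball of radius $\ell^5$. Then $\zeta'(X)=\zeta(X)-\theta$ with probability tending to one. The map $\bx\mapsto(x_1+\zeta'(\bx),x_2,\dots,x_n)$ is bi-Lipschitz with Jacobian $1+O(n^{-1/2})$. It therefore changes the law of $X$ by at most $C(\ell^5\|\nabla_1\psi\|+n^{-1/2})$ in total variation. It changes $m(x_1)$ by at most $C\ell$. Consequently
\begin{equation}\label{eq:contra}
\int_{B\cap\{m\le R+1\}}\|1_{D_n}(y,\cdot)\,\psi(x,\cdot)\|^2\,dx\ge\delta-o(1).
\end{equation}

\emph{Step 2: a random field representing $\psi$.}
Let $e_\alpha$ be real orthonormal Neumann eigenfunctions of $-\Delta$ on $Q$, with eigenvalues $\lambda_\alpha\le\ell^{-20}$, extended by zero. There are at most $C\ell^{-30}$ of them. The orthogonal projection $\Pi$ onto their span satisfies, in $L^2(Q)$,
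\begin{equation}\label{eq:proj}
\|\varphi-\Pi\varphi\|\le\ell^{10}\|\nabla\varphi\|,\qquad\|\nabla\Pi\varphi\|\le\min(\|\nabla\varphi\|,\ell^{-10}\|\varphi\|).
\end{equation}

Let $\mathfrak F=\bigoplus_{k\ge0}L^2_{\rm sym}((\R^d)^k;\mathbb C)$ be the symmetric Fock space, with vacuum $\Omega$. On functions of $k$ variables, put $\mathsf a_\alpha\phi=\sqrt k\int e_\alpha(z)\phi(z,\cdot)\,dz$. Then $[\mathsf a_\alpha,\mathsf a_{\alpha'}]=0$ and $[\mathsf a_\alpha,\mathsf a^*_{\alpha'}]=\delta_{\alpha\alpha'}$. On $\mathfrak F\otimes\mathfrak F$, define
\[
u_\alpha=n^{-1/2}(\mathsf a_\alpha\otimes1+1\otimes\mathsf a_\alpha^*).
\]
These operators commute with one another and with all their adjoints. Their real and imaginary parts are Segal field operators. Such operators are essentially self-adjoint on finite particle vectors, and by the Weyl relations they commute strongly when their commutator vanishes \cite[Section X.7]{RS}. So the $u_\alpha$ have a joint functional calculus.

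We identify $\phi\in\mathfrak F$ with $\phi\otimes\Omega$. The spectral measure of $\psi$ makes $u=\sum_\alpha u_\alpha e_\alpha$ a random function. Writing $\mathbf E$ for its expectation, we have $\|G(u)\psi\|^2=\mathbf E|G(u)|^2$ for Borel $G$.

If $\phi$ is a symmetric function of $k\le n$ variables, then
\[
(n\,\bar u_\alpha u_{\alpha'}-\mathsf a_\alpha^*\mathsf a_{\alpha'})\phi=\mathsf a_\alpha^*\phi\otimes\mathsf a^*_{\alpha'}\Omega+\delta_{\alpha\alpha'}\phi,
\]
and this has norm at most $C\sqrt n\|\phi\|$. For an operator $K$ on $L^2(\R^d)$, let $K_j$ denote its action on the $j$-th variable. Summing over $\alpha,\alpha'$ and using $\ell^{-60}n^{-1/2}=\ell^{40}$, we obtain
\begin{equation}\label{eq:symbol}
\Big\|\Big(\langle u,Ku\rangle-\frac1n\sum_{j=1}^k(\Pi K\Pi)_j\Big)\phi\Big\|\le C\ell^{40}\|\Pi K\Pi\|\,\|\phi\| .
\end{equation}
Directly from the definition of $u_\alpha$, with \eqref{eq:proj} and \eqref{eq:cond}, we also get $\mathbf E\|u\|^2\le C$ and
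\begin{gather}
\mathbf E\int_Q|\nabla u|^2=\frac1n\sum_\alpha\lambda_\alpha\big(\|\mathsf a_\alpha\psi\|^2+1\big)\le\|\nabla_1\psi\|^2+\frac{C\ell^{-50}}n\le C\log n,\label{eq:energy}\\
\int_Q\|u(x)\psi-\psi(x,\cdot)\|^2dx\le C\ell^{20}\log n+C\ell^{-30}/n\to0 .\label{eq:palm}
\end{gather}

For $z\in Q'$, let $K$ be multiplication by $p_{\ell^2}(z-\cdot)$. Then $\frac1n\sum_jK_j$ is multiplication by $m_{\bx}(z)$. The Gaussian tails outside $Q$ are smaller than any power of $\ell$, so \eqref{eq:proj} gives $\|(K-\Pi K\Pi)_1\psi\|\le C\ell^6\sqrt{\log n}$. With \eqref{eq:symbol} and \eqref{eq:cond}, this shows that
\[
\mathbf E\big||u|^2*p_{\ell^2}(z)-m(z)\big|^2\le C\ell^{11}.
\]
Moreover $\big|(|u|^2*p_{\ell^2})^{1/2}(z)-|u(z)|\big|^2\le\int|u(z+z')-u(z)|^2p_{\ell^2}(z')\,dz'$. Integrating and using \eqref{eq:energy}, we find
\begin{equation}\label{eq:mod}
\mathbf E\int_{Q'}(|u|-\sqrt m)^2\le C\ell^2\log n .
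\end{equation}

By \eqref{eq:energy}, \eqref{eq:mod} and Lemma \ref{lem:phase}, the integral in \eqref{eq:phase} tends to zero in probability. It is at most $C+C\int_{Q'}(|u|-\sqrt m)^2$, so it also tends to zero in mean. Since $e^{-i\Theta_x(u)}$ is unitary, \eqref{eq:palm} now gives
\begin{equation}\label{eq:palm2}
\int_B\Big\|\frac{\psi(x,\cdot)}{\sqrt{m(x)}}-e^{-i\Theta_x(u)}\frac{\psi(y,\cdot)}{\sqrt{m(y)}}\Big\|^2dx\to0 .
\end{equation}

\emph{Step 3: $e^{-i\Theta_x(u)}$ acts as a displacement.}
Fix $x\in B$. Let $v=F_x/m$, which satisfies $\|v\|_{C^2}\le\ell^{-9}$ for large $n$. Let now $K=v\cdot\nabla+\frac12\operatorname{div}v$. This operator is skew-adjoint, $\|\Pi K\Pi\|\le C\ell^{-19}$, and $\langle u,Ku\rangle=i\Theta_x(u)$. On functions of $n-1$ variables, put
\[
\mathbf K=\frac1n\sum_jK_j,\qquad\mathbf K'=\frac1n\sum_j(\Pi K\Pi)_j.
\]
Let $\phi=\psi(y,\cdot)$. Duhamel's formula and \eqref{eq:symbol} give
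\[
\|e^{-i\Theta_x(u)}\phi-e^{-\mathbf K'}\phi\|\le C\ell^{21}\|\phi\|.
\]

Next let $\phi_s=e^{-s\mathbf K}\phi$ and $\phi'_s=e^{-s\mathbf K'}\phi$ for $s\in[0,1]$. Let $\|\cdot\|_*$ be the norm of $H^1(Q)$ in the first variable and of $L^2$ in the others. The two groups are tensor powers of the unitaries $e^{-sK/n}$ and $e^{-s\Pi K\Pi/n}$, and both of these have norm at most $2$ on $H^1(Q)$. So $\|\phi_s\|_*$ and $\|\phi'_s\|_*$ are at most $2\|\phi\|_*$. Write $K-\Pi K\Pi=(1-\Pi)K+\Pi K(1-\Pi)$. By symmetry, integration by parts and \eqref{eq:proj},
\[
\Big|\frac d{ds}\langle\phi'_s,\phi_s\rangle\Big|\le|\langle\phi'_s,(K-\Pi K\Pi)_1\phi_s\rangle|\le C\ell^{10}\|v\|_{C^1}\|\phi\|_*^2\le C\ell\|\phi\|_*^2 .
\]
Hence $\|\phi_1-\phi'_1\|^2\le C\ell\|\phi\|_*^2$. As $\int\|\psi(y,\cdot)\|_*^2\,dy\le C\log n$, we may replace $e^{-i\Theta_x(u)}$ by $e^{-\mathbf K}$ in \eqref{eq:palm2}.

\emph{Step 4: conclusion.}
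Let $\Xi_x$ be the flow of $v$ at time $1/n$. Then $(e^{-\mathbf K}\phi)^2$ is the image of the density $\phi^2$ when $\Xi_x$ is applied to every variable. On the domain of integration in \eqref{eq:contra} we have $m(x)/m(y)\le(R+1)/c$. So \eqref{eq:contra} and \eqref{eq:palm2} give
\begin{equation}\label{eq:last}
\delta-o(1)\le C\,P\big(x\in B,\ (X^1,\Xi_x(X^2),\dots,\Xi_x(X^n))\in D_n\big),\qquad x=X^1-\theta .
\end{equation}
With probability tending to one, $m_X\le2m$ on $Q$. On that event, every cube $J\subset Q$ of side $\ell$ has $\mu^X(J)\le C\ell^d\min_Jm$. Hence $\int|v|^2d\mu^X\le C\|F^*_x\|^2_{L^2}$ for all $x\in B$. Since $|\Xi_x(z)-z|\le|v(z)|/n+C\ell^{-18}/n^2$, the bound \eqref{eq:cost} yields
\[
\sum_j|\Xi_x(X^j)-X^j|^2\le C(\log n)^{2/3}/n\le r_n^2
\]
for large $n$. The right side of \eqref{eq:last} is therefore at most $C\,P(\dist(X,D_n)\le r_n)+o(1)$, which tends to zero. This is a contradiction.
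\end{proof}

We return to the game. For $a\in A$, write $\bx^a=(x_1+\beta(\mu^{\bx},a),x_2,\dots,x_n)$.

\begin{proposition}\label{prop:jump}
Let $w$ be as in \eqref{eq:w} and let $a\in A$.
\begin{enumerate}
\item If $\E\Phi_n(X_t)\to0$, then $\int_0^t\E\,w_s(X^a_s)\,ds\to0$.
\item If each $\Phi_n$ is symmetric, then $\int_0^t\E|w_s(X^a_s)-w_s(X_s)|\,ds\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that one of the claims fails. By Lemmas \ref{lem:fisher} and \ref{lem:osc}, along a subsequence we can choose times $s=s_n$, bounded away from $0$, such that the expectation in that claim stays bounded away from zero, $\E[\osc w_s(X_s)]\to0$, and $X:=X_{s-h}+\sqrt hZ$ has $I(X)\le Cn\log n$.

By \eqref{eq:gauss}, the laws of $X$ and $X_s$ differ by $o(1)$ in total variation. So we may work with $X$, which satisfies (H1) and (H2) by Lemma \ref{lem:density}. Proposition \ref{prop:static} applies with $\zeta(\bx)=\beta(\mu^{\bx},a)$.

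In case (1), both $w_s(X)$ and $\osc w_s(X)$ tend to zero in probability. Taking $D_n=\{w_s>\delta\}$ for each $\delta>0$ shows that $w_s(X^a)\to0$ in probability, a contradiction.

In case (2), cover $[0,1]$ by finitely many short intervals. Along a further subsequence, we find an interval $J$ and $\delta>0$ such that
\[
P(X\in S_n,\ X^a\in D_n)\ge\delta,\qquad S_n=\{w_s\in J\},\quad D_n=\{\dist(w_s,J)>\delta\}.
\]
Reweight the law of $X$ by the square of $(1-\dist(\bx,S_n)/r_n)^+$ and normalize. The new law is exchangeable and is at most $1/\delta$ times the old one. Its Fisher information is at most $C(I(X)+r_n^{-2})\le Cn\log n$. Under it, $X$ is within $r_n$ of $S_n$, so $\dist(X,D_n)\le r_n$ forces $\osc w_s(X)\ge\delta/2$. Proposition \ref{prop:static} then gives $P(X^a\in D_n)\to0$ under the new law. But that probability is at least $\delta$.
\end{proof}

\begin{proposition}\label{prop:contig}
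Consider deviations with values in a fixed finite set $A_0\subset A$. For every $t$ and all Borel sets $D_n\subset(\R^d)^n$, if $P(X_t\in D_n)\to0$ then $P(\widetilde X_t\in D_n)\to0$.
\end{proposition}
\begin{proof}
We show by induction on $k$ that $P(\widetilde X_t\in D_n,N^1_t=k)\to0$ for all $t$ and all such sequences. This suffices, since the law of $N^1_t$ is fixed.

Let $\tau_k$ be the $k$-th jump time of $N^1$, with $\tau_0=0$, and define $w$ with $\Phi_n=1_{D_n}$. Between $\tau_k$ and $\tau_{k+1}$, the equations for $X$ and $\widetilde X$ differ only in the drift of player 1. A Girsanov transformation with bounded moments removes this difference. Hence
\[
P(\widetilde X_t\in D_n,N^1_t=k)\le C\,\E\big[w_{\tau_k}(\widetilde X_{\tau_k});\tau_k\le t\big]^{1/2}.
\]
For $k=0$ the expectation equals $P(X_t\in D_n)$. For $k\ge1$, compensating $N^1$ bounds it by
\[
C\sum_{a\in A_0}\int_0^t\E\big[w_s(\widetilde X_s^a);N^1_s=k-1\big]ds .
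\]
By Proposition \ref{prop:jump}(1), every subsequence has a further one along which $w_s(X^a_s)\to0$ in probability for a.e.\ $s$. The induction hypothesis at time $s$ and dominated convergence complete the proof.
\end{proof}

We can now show that the deviating player has no influence on the population.

\begin{proposition}\label{prop:indep}
Consider deviations as in Proposition \ref{prop:contig}. Fix times $0=t_0<\dots<t_p\le T$ and a bounded Borel function $G$ of $(\xi^1,W^1,N^1)$. For any symmetric Borel functions $\Phi_{n,l}\colon(\R^d)^n\to[0,1]$,
\[
\E\Big[G\prod_{l=0}^p\Phi_{n,l}(\widetilde X_{t_l})\Big]-\E[G]\,\E\Big[\prod_{l=0}^p\Phi_{n,l}(X_{t_l})\Big]\to0 .
\]
\end{proposition}
\begin{proof}
If $p=0$, use that the $\xi^j$ are i.i.d., so that $\E[\Phi_{n,0}(X_0)\mid\xi^1]$ has variance at most $1/n$.

For $p\ge1$, define $w$ with $t=t_p$ and $\Phi_n=\Phi_{n,p}$. It is symmetric. By induction and the Markov property, it suffices to show that $\Phi_{n,p}(\widetilde X_{t})$ may be replaced by $w_{t_{p-1}}(\widetilde X_{t_{p-1}})$ in the first expectation.

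For fixed $n$, $w$ solves the backward heat equation perturbed by a bounded drift and a bounded jump operator. So on $[0,t)$ it lies in $W^{1,2}_{k,\rm loc}$ for all finite $k$, its gradient is bounded away from time $t$, and the It\^o--Krylov formula \cite{Kr} applies between jumps. By \eqref{eq:gauss} and martingale convergence, $w_s(\widetilde X_s)\to\Phi_n(\widetilde X_t)$ as $s\uparrow t$.

Let $\delta_jw$ be the increment of $w$ when player $j$ makes the jump prescribed by $\gamma^n$. The martingale $w_s(X_s)$ has variance at most one, so exchangeability gives
\[
\E\int_0^t\big(|\nabla_1w_s|^2+\lambda|\delta_1w_s|^2\big)(X_s)\,ds\le1/n .
\]
Together with Proposition \ref{prop:jump}(2), this shows that
\[
\epsilon_s(\bx)=|\nabla_1w_s(\bx)|+\lambda(s)|\delta_1w_s(\bx)|+\max_{a\in A_0}|w_s(\bx^a)-w_s(\bx)|
\]
tends to zero in $ds\otimes P$-measure when evaluated at $X_s$. By Proposition \ref{prop:contig} and a subsequence argument, the same is true at $\widetilde X_s$.

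Along the deviation,
\begin{multline*}
dw_s(\widetilde X_s)=\sum_j\nabla_jw\cdot dW^j+\sum_{j\ge2}\delta_jw\,d\widetilde N^j\\
+\big(b'_s\cdot\nabla_1w-\lambda\,\delta_1w\big)ds+\big(w_s(\widetilde X_{s-}^{\eta_s})-w_s(\widetilde X_{s-})\big)dN^1,
\end{multline*}
where $b'$ is the bounded difference between the two drifts of player 1. It\^o's formula for $w^2$ gives $\E\int|\nabla w|^2\le C+C\,\E\int|\nabla_1w|$, and so $\E\int_0^t|\nabla w_s(\widetilde X_s)|^2ds\le C$. Thus $\epsilon_s(\widetilde X_s)$ is bounded in $L^2$ and tends to zero in measure. The terms on the second line therefore vanish in $L^1$.

Now integrate over $(t_{p-1},t]$, multiply by $G\prod_{l<p}\Phi_{n,l}(\widetilde X_{t_l})$, and take expectations. Represent $G=\E[G\mid\xi^1]+\int z\cdot dW^1+\int z'\,d\widetilde N^1$. The martingale terms with $j\ge2$ contribute nothing. The term with $j=1$ contributes at most $\E\int|z_s|\,\epsilon_s(\widetilde X_s)\,ds$. This tends to zero, because $z$ is square integrable and its law does not depend on $n$.
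\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Tightness.} Whatever the controls,
\[
|X^j_t-X^j_s|\le|W^j_t-W^j_s|+C(t-s+N^j_t-N^j_s),\qquad\E\sup_t|X^j_t|^q\le C.
\]
The law of large numbers on a fine time partition shows that $\mu^n$ is tight, with continuous limits. The same holds for $\widetilde\mu^n$ under any deviations, and all costs are uniformly integrable.

\emph{The mean-field condition.} Let $\Lambda^n_t$ be the empirical measure of the pairs $(X^j_t,\gamma^j_t)$. Pass to a subsequence along which $(\mu^n,\Lambda^n_t\,dt)$ converges in law to $(\mu,\Lambda_t\,dt)$. The first marginal of $\Lambda_t$ is $\mu_t$. In It\^o's formula for $\int\varphi\,d\mu^n_t$, the martingale has variance $O(1/n)$. So Definition \ref{def:weak}(1) holds with $\Lambda_s$ in place of $\kappa_s\mu_s$. By exchangeability,
\[
J^{1,n}(\gamma^n)\to J^*:=\E\Big[\int_0^T\!\!\int f(t,x,\mu_t,a)\,\Lambda_t(dx,da)\,dt+\int g(x,\mu_T)\,\mu_T(dx)\Big].
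\]
As in \cite{La}, replace $\Lambda_t$ by a measurable version of its conditional expectation given $(\mu_s)_{s\le t}$. This does not change $J^*$. It also preserves the equation, because the left derivative of $\int\varphi\,d\mu_t$ is a function of $(\mu_s)_{s\le t}$. Disintegration with respect to $\mu_t$ gives $\kappa$.

\emph{Optimality.} The right side of Definition \ref{def:weak}(2) is continuous in $\eta$ for convergence in $dt\otimes P$-measure. We may therefore assume that $\eta$ has finite range and is constant on the intervals $(t_l,t_{l+1}]$ of a finite partition. We may also assume that each value is a function of the past of $(\xi,W,N,\mu)$ at $t_l$ which is continuous almost everywhere for the law of these variables.

Let player 1 apply the same functions to $(\xi^1,W^1,N^1,\widetilde\mu^n)$. Solving interval by interval defines a deviation. By Proposition \ref{prop:indep} and tightness, $(\xi^1,W^1,N^1,\widetilde\mu^n)$ converges in law to $(\xi,W,N,\mu)$, with $\mu$ independent of $(\xi,W,N)$. The equation of player 1 is solved path by path, and by Gronwall's lemma his cost is an almost everywhere continuous function of these variables. Hence $J^{1,n}(\eta,\gamma^n_{-1})$ converges to the right side of Definition \ref{def:weak}(2). The $\varepsilon_n$-Nash inequality shows that this limit is at least $J^*$.
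\end{proof}

\section{Failure of convergence for $d\ge5$}\label{sec:counter}

Let $d\ge5$. Take $T=2$, $\lambda=1$, $b=0$, $\beta(\mu,a)=a$ and $A=[-\frac12,\frac12]^d$, and let $\chi$ be uniform on $A$. Write $x^{(1)}$ for the first coordinate of $x$, and $e=(\frac14,0,\dots,0)$. Put
\[
c_0=\E\cos(\xi^{(1)}+W^{(1)}_2)>0,\qquad c_1=\E\cos(\xi^{(1)}+W^{(1)}_2+\widetilde N_1/4)=c_0\,\E\cos(\widetilde N_1/4)<c_0 .
\]
The costs are
\[
f(t,a)=|a-(1-t)^+e|^2,\qquad g(\mu)=\Big(\frac{\int\cos x^{(1)}\,\mu(dx)-c_0}{c_1-c_0}\Big)^2 .
\]
Assumption \ref{ass} holds. In $G_\infty$ a player cannot affect $g$, so the optimal control is $(1-t)^+e$. The unique weak solution is therefore the law $\hat\mu_t$ of $\xi+W_t+\int_0^t(1-s)^+e\,d\widetilde N_s$.

\begin{theorem}\label{thm:counter}
In this game there are symmetric feedbacks $\gamma^n$ which are $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$, and for which $\mu^n_t$ converges in probability to the law of $\xi+W_t$. This law differs from $\hat\mu_t$ for every $t>0$.
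\end{theorem}

We first describe the feedback, for large $n$. It uses only the first five coordinates of the states, modulo one, and distances are measured in the torus $\mathbb T=\R^5/\Z^5$. The letters $h,r,m$ now have new meanings:
\begin{gather*}
k=\lfloor(\log n)^{2/5}\rfloor,\qquad m=\lfloor(\log n)^{9/10}\rfloor,\qquad L=\lceil(\log n)^{10}\rceil,\\
r=\frac{(\log n)^2}{\sqrt n},\qquad h\sim\frac{(\log n)^{1/20}}n,\qquad\Delta=k^5h .
\end{gather*}
We choose $h$ so that $1/\Delta$ is an integer. Time is divided into left-open \emph{sessions} of length $\Delta$, each consisting of $k^5$ \emph{slots} of length $h$. The two relations that matter are
\begin{equation}\label{eq:scales}
nhk^2=o(m),\qquad\log n=o\big(k^3/(nh)\big).
\end{equation}

\emph{Counters.} Divide $\mathbb T$ into $k^5$ cubic cells $z$. Let $\varphi_z\colon\mathbb T\to[0,10]$ be smooth, equal to $10$ on $z$ and zero outside the concentric cube of triple side, with $|\nabla\varphi_z|\le Ck$ and $|\nabla^2\varphi_z|\le Ck^2$. Put $S_z=\sum_j\varphi_z(x_j)$.

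\emph{Symbols.} A symbol is either the \emph{alarm} or a \emph{report}. A report consists of a slot number within the session, a correction $(v_z)\in(\Z/20\Z)^{k^5}$ with at most $m$ nonzero entries, and a serial number in $\{0,\dots,k^5\}$. It is \emph{complete} if its serial number is positive. There are $n^{o(1)}$ symbols.

\emph{Sites.} Let $L'$ be the least integer whose fifth power is at least the number of pairs (session, symbol). To each pair assign a different coset of $L^{-1}\Z^5/\Z^5$ in the grid $(LL')^{-1}\Z^5/\Z^5$, and call its points the \emph{sites} of the pair. The grid has $n^{1+o(1)}$ points, so its mesh is much larger than $r$. Each session has $n^{o(1)}$ sites.

A player \emph{displays} a pair if he is within $r$ of one of its sites. A display is \emph{live} if it is a report of the current session, or an alarm of the current or preceding session. Let $Z_z\in\R/20\Z$ be $S_z$ plus the $z$-entries of all live reports, counted with multiplicity. Let $|Z_z|$ be its distance from zero.

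A player \emph{aims at} a symbol by choosing the action closest to $e\,1_{\{t>1\}}$ that would take him to a site of that symbol for the current session. This action is within $C/L$ of $e\,1_{\{t>1\}}$. If he jumps while aiming, he \emph{writes} the symbol.

The feedback is given by the first of the following rules that applies. Ties are broken in a fixed order.
\begin{enumerate}
\item A player who has a live display plays $0$.
\item If there is a live alarm, he aims at the alarm.
\item Suppose that $t\le1$ and there is a complete live report for the current slot. If $\max_z|Z_z|>2$, or if the number of live reports differs from its serial number, he aims at the alarm.
\item If $t\le1$ and there is no live report for the current slot, he aims at the following report for that slot. He selects the first $m$ cells with $|Z_z|>1$, or all of them if there are fewer. On these cells $v_z$ is the integer nearest to $-Z_z$, and elsewhere it is $0$. The serial number is one plus the number of live reports, provided that all cells with $|Z_z|>1$ were selected and this number is at most $k^5$. Otherwise it is $0$.
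\item In all other cases he plays $0$.
\end{enumerate}
This is a Borel function of time, the player's own state and the empirical measure. We call the players who use it \emph{conforming}. All estimates below are uniform over the deviations of player 1.

\begin{lemma}\label{lem:good}
There is an event $\mathcal G$, of probability $1-o(1)$, on which the following hold.
\begin{enumerate}
\item Each $N^j$ has at most $\log n$ jumps, and each $W^j$ oscillates by less than $r/2$ on every interval of length $2\Delta$. In each session some conforming player jumps who did not jump in the preceding one.
\item A conforming player has a live display only if he wrote it, and he keeps it as long as it is live.
\item In each slot in $(0,1]$, the continuous part of every $S_z$ oscillates by less than $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from Poisson and Gaussian tail bounds, since $r^2/\Delta$ and $n\Delta$ are much larger than $\log n$.

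For (2), by (1) and rule (1) it suffices that, at the start of each session, no conforming player is within $2r$ of a site of that session. Every nonzero jump of a conforming player ends at a site. Suppose that he lands at a site $p$, and follow him until his next nonzero jump. The heat kernel of $\mathbb T$ is at most $C|x|^{-5}$, uniformly in time, and his drift is bounded. By Girsanov's theorem and H\"older's inequality, he is within $2r$ of a site $p'$ of a later session, at the start of that session, with conditional probability at most $C(r/|p-p'|)^{9/2}$. The sum over all grid points $p'\ne p$ is $r^{9/2}n^{1+o(1)}$. The same total bound holds before his first nonzero jump, since $\xi^j$ is uniform on $\mathbb T$. There are $2n$ jumps on average. The probability of failure is therefore at most $r^{9/2}n^{2+o(1)}=n^{-1/4+o(1)}$.

For (3), part (1) shows that conforming players satisfy $|X^j_t-\xi^j-W^j_t|\le C\log n/L=o(1/k)$ for $t\le1$. The points $\xi^j+W^j_t$ are independent and uniform on $\mathbb T$. Apply Chernoff's bound at the start of each slot and use (1). With probability $1-o(1)$, the support of each $\varphi_z$ then contains at most $Cnk^{-5}$ players at all times $t\le1$. While this holds, the drift and the quadratic variation of the continuous part of $S_z$ over a slot are at most $Cnhk^{-3}$. By the exponential martingale inequality, an oscillation of $1/4$ has probability at most $2\exp(-ck^3/(nh))$. By \eqref{eq:scales}, the sum over all slots and cells tends to zero.
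\end{proof}

Let $\mathcal A$ be the event that a conforming player writes the alarm by time $1$. Let $\mathcal B$ be the event that player 1 jumps at some time $t\le1$ with $|\eta^{(1)}_t|>3/k$.

\begin{proposition}\label{prop:detect}
If all players conform, no alarm is written on $\mathcal G$. Uniformly over deviations, $P(\mathcal B\setminus\mathcal A)\to0$.
\end{proposition}
\begin{proof}
Suppose that all players conform. On $\mathcal G$, until the first alarm, at most one report is written in each slot. Just after a complete report we have $\max_z|Z_z|\le1+Ck/L$. By Lemma \ref{lem:good}, for the rest of the slot $\max_z|Z_z|\le3/2$ and the serial number stays correct. So rule (3) never applies, which proves the first claim.

Now consider a deviation and a session in $(0,1]$. Let $\sigma$ be the first time in the session at which player 1 jumps, a live alarm is displayed, or the live reports differ from those written in the session by conforming players. If there is no such time, $\sigma$ is the end of the session.

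Put $\Psi=\sum_z(1-\cos(\pi Z_z/10))$, so that $0\le\Psi\le2k^5$. The supports of the $\varphi_z$ have bounded overlap. Before $\sigma$, the drift of $\Psi$ between jumps is therefore at most $Cnk^2$. A report lowers $\Psi$ by at least $c$ for each selected cell, up to an error $Ck/L$ due to the writer's own jump. An incomplete report selects $m$ cells. So the expected number of incomplete reports before $\sigma$ is at most
\[
C(k^5+nk^2\Delta)/m=Ck^5(1+nhk^2)/m=o(k^5).
\]
Moreover, before $\sigma$, a slot without a report receives one at rate at least $n/2$, and $1/n=o(h)$. Hence the expected time before $\sigma$ during which the current slot has no complete report is $o(\Delta)$.

Next, the probability that player 1 jumps or has a live display during a given session is $o(1)$. Indeed, with probability $1-o(1)$ he does not jump during the session or the preceding $n^{-1/2}$ units of time. Then, on $\mathcal G$, he must start the session within $2r$ of one of $n^{o(1)}$ sites. By Girsanov's theorem this has probability at most $n^{o(1)}(r^5n^{5/4})^{9/10}=o(1)$. For sessions starting before $n^{-1/2}$, use the uniform initial law instead.

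Let $U$ be the predictable set of times $t\le1$ at which at least one of the following holds:
\begin{itemize}
\item player 1 has jumped or had a live display earlier in the session;
\item $t\le\sigma$ and no complete report has been written earlier in the slot;
\item the slot ends within $\sqrt{h/n}$ units of time.
\end{itemize}
We have shown that the expected length of $U$ is $o(1)$. So with probability $1-o(1)$ player 1 has no jump in $U$. Also, since $n\sqrt{h/n}\to\infty$, the following holds with probability $1-o(1)$. Within $\sqrt{h/n}$ after each of his jumps, he does not jump again, and some conforming player jumps who has not yet jumped in that session or the preceding one.

Suppose that both events occur, together with $\mathcal G\cap\mathcal B\setminus\mathcal A$. Let $t$ be the time of a jump as in $\mathcal B$. On $\mathcal G\setminus\mathcal A$ only player 1 can trigger $\sigma$. As $t\notin U$, it follows that $t\le\sigma$ and that a complete report has been written in the slot. The jump changes $S_z$ by exactly $10$ in the cell $z$ from which it starts.

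Consider the next jump of a conforming player without a live display. It takes place in the same slot. If player 1 then displays a live alarm, rule (2) applies. If he displays a live report, the number of live reports is wrong. Otherwise $|Z_z|\ge10-3/2$. In every case the alarm is written, which contradicts the failure of $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Suppose that all players conform. On $\mathcal G$ no alarm is written, so all actions are $O(1/L)$ and $\sup_{j,t}|X^j_t-\xi^j-W^j_t|\le C\log n/L$. This gives the stated limit of $\mu^n_t$. Its second moment is smaller than that of $\hat\mu_t$ for $t>0$. It also gives
\[
J^{1,n}(\gamma^n)\to J_0:=\int_0^1|(1-t)e|^2dt .
\]

Consider now a deviation. We have $f(t,\eta_t)\ge|(1-t)e|^2-|\eta^{(1)}_t|/2$ for $t\le1$. Let $\mathcal T$ be the set of $t\le1$ with $|\eta^{(1)}_t|>3/k$. By compensation, the expected length of the part of $\mathcal T$ before the first jump of $N^1$ in $\mathcal T$ equals $P(\mathcal B)$. The rest of $\mathcal T$ has length at most $1_{\mathcal B}$. Since $|\eta^{(1)}|\le1/2$,
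\[
\E\int_0^2f(t,\eta_t)\,dt\ge J_0-\frac3{2k}-\frac12P(\mathcal B).
\]

On $\mathcal G\cap\mathcal A$, Lemma \ref{lem:good} and rule (2) show that the alarm is written again in every later session. So a live alarm is displayed throughout $(1,2]$. On that interval every conforming player plays $e+O(1/L)$, except for a time at most $2\Delta$ after each of his own jumps. Thus
\[
\widetilde X^j_2=\xi^j+W^j_2+e(\widetilde N^j_2-\widetilde N^j_1)+o(1)
\]
for every $j\ge2$ with no two jumps within $2\Delta$ of each other, and the other players form a vanishing fraction. By the law of large numbers and $g\ge0$, we get $\E g(\widetilde\mu^n_2)\ge P(\mathcal A)-o(1)$. Proposition \ref{prop:detect} now gives, uniformly over deviations,
\[
J^{1,n}(\eta,\gamma^n_{-1})\ge J_0+P(\mathcal A)-\tfrac12P(\mathcal B)-o(1)\ge J^{1,n}(\gamma^n)-o(1).\qedhere
\]
\end{proof}

\end{document}
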